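# Tight Smoothed Bounds in the Number of Edges for Approximate Best Response Dynamics in Shapley Network Design Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate best response dynamics in directed Shapley network design games with $m$ edges, whose affine edge costs have independent $\phi$-smooth coefficients. Gan, Meng, Ren and Shi state a bound on the expected number of iterations that is nearly linear in $m$. We show that this bound fails, even for uniform coefficients, and determine the correct dependence on $\phi$ and $m$. For $2\le\phi\le m^{O(1)}$ we construct unweighted games with $m^{o(1)}$ players in which, with high probability, some initial profile forces $\phi m^{3/2-o(1)}$ best responses, in whatever order the players are chosen. This profile depends on the realized costs. Without parallel edges the bound is $\phi m^{5/4-o(1)}$. We prove upper bounds with the same exponents, up to factors polynomial in the total weight of the players. For unweighted games with constant edge costs, where the previous upper bound was cubic in $m$, we show that the optimal exponents are $2$ and $3/2$, respectively.

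## 1 Introduction

In a Shapley network design game, each player connects a source to a sink, and the users of an edge split its cost in proportion to their weights. Anshelevich et al. [2] introduced these games. With equal weights, Rosenthal's potential [8] guarantees a pure Nash equilibrium. With unequal weights there may be none, but Chen and Roughgarden [3] showed that an $\alpha$-approximate pure Nash equilibrium ($\alpha$-APNE) exists for $\alpha$ logarithmic in the largest weight.

The natural way to find one is to let players make large improvements, one at a time, until none remains. Giannakopoulos [5] analyzed this process for unweighted players and constant edge costs that are independent and *$\phi$-smooth*, meaning that they lie in $[0,1]$ and have density at most $\phi$. With $n$ players and $m$ edges, he proved that a $(1+\epsilon)$-APNE is reached after $\tilde O(\epsilon^{-1}\phi nm^3)$ iterations in expectation.

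Gan, Meng, Ren and Shi [4] treated weighted players and affine costs $a_ex+b_e$ with $\phi$-smooth coefficients. Let $W$ be the total weight and $w_{\max}$ the largest weight, and put
$$\alpha=2\log_2(1+W+w_{\max}).$$
Their algorithm, $\epsilon$-ABRD, repeatedly makes any move that lowers a player's cost by a factor greater than $(1+\epsilon)\alpha$. Their Theorem 2 bounds the expected number of iterations by
$$O\big(\epsilon^{-1}W^3\phi n^2m\ln(W\phi nm)\big).\tag{1}$$
They single out the reduced dependence on $m$ as an advantage over [5]. We ask how small this dependence can be, and whether a good rule for choosing the next player reduces it.

### 1.1 Related Works

For worst-case costs, Anshelevich et al. [2] built exponentially long best response sequences, and Syrgkanis [10] proved that finding an exact equilibrium is PLS-complete. For congestion games with nondecreasing delays, Skopalik and Vöcking [9] constructed profiles from which every sequence of approximate improvements is exponentially long. These are the closest predecessors of our lower bound, but they do not concern random costs.

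In the smoothed setting, Giannakopoulos, Grosz and Melissourgos [6] bound the convergence time to exact equilibria in restricted classes of congestion games. As in [5], their bounds cover every initial profile and every choice of moves. We know of no earlier smoothed lower bound for the dynamics of [4, 5].

We borrow two techniques. Routing players through a directed grid, with charges that discourage changing rows, follows Ackermann, Röglin and Vöcking [1]. Our upper bounds refine the argument of [4, 5], which divides a potential by the smallest possible gain. They use the potentials of [3, 8]; see [7] for a general treatment of such potentials.

### 1.2 Our contributions

We determine the optimal powers of $\phi$ and $m$ in four settings, all on directed graphs with independent coefficients.

| Edge costs | Earlier dependence | Parallel edges allowed | Simple graphs |
|---|---|---|---|
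| Affine | $\tilde O(\phi m)$, stated in [4] | $\phi m^{3/2}$ | $\phi m^{5/4}$ |
| Constant (unweighted players) | $\tilde O(\phi m^3)$ [5] | $\phi m^{2}$ | $\phi m^{3/2}$ |

For fixed $\epsilon$, each entry in the last two columns is an upper bound up to a polynomial in $W$ (Theorem 4). For $2\le\phi\le m^{O(1)}$, it is also a lower bound up to a factor $m^{o(1)}$, with only $m^{o(1)}$ unweighted players (Theorem 2).

The lower bound holds for **every** sequence of best responses from a suitable initial profile, which depends on the realized costs. If moreover $\phi\ge\exp(2\sqrt{\ln m})$, it holds for every execution from that profile, whether or not the moves are best responses.

In particular, (1) is false. Theorem 3 shows that it already fails for some execution with uniform coefficients and an initial profile fixed in advance. The proof in [4] applies its Lemma 1, on the minimum of $n$ random sums, to a minimum over the $m$ edges, but keeps $n$ in the resulting estimate. Substituting $m$ there gives a bound cubic in $m$.

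The exponents have a simple origin. Placed in series, $m$ random edges can imitate an edge of cost about $m$. Placed in parallel, they can imitate an edge of cost about $1/(\phi m^{1/\kappa})$, where $\kappa$ is the number of random coefficients on one parallel alternative. The main work is to build a game that converts almost the whole ratio of these two costs into unavoidable moves.

Section 2 fixes the model. Section 3 builds this game with deterministic costs. Section 4 transfers it to random costs and proves the upper bounds. Section 5 concludes, and the appendix contains three elementary estimates.

## 2 Model and Preliminaries

A game consists of the following data.

- **P1:** A directed graph with $m$ edges. It is *simple* if it has no parallel edges.
- **P2:** A set of $n\ge2$ players. Player $i$ has a source $s_i$, a sink $t_i\ne s_i$ and a weight $w_i$, where $\min_iw_i=1$. The game is *unweighted* if all weights are $1$.
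- **P3:** A cost function $a_ex+b_e$ with $a_e,b_e\ge0$ for each edge $e$.

A profile $P$ assigns an $s_i$–$t_i$ path $P_i$ to each player. If $w_e$ is the total weight on $e$, then player $i$ pays
$$c_i(P)=w_i\sum_{e\in P_i}\Big(a_e+\frac{b_e}{w_e}\Big).$$

**Definition 1 (moves and executions).** Fix $\beta>1$. The *surplus* of a deviation from $P_i$ to $P_i'$ is
$$c_i(P)-\beta c_i(P_i',P_{-i}).$$
A *$\beta$-move* is a deviation with positive surplus, and a *$\beta$-APNE* is a profile with no $\beta$-move. An *execution* is a maximal sequence of $\beta$-moves. In a *best response execution*, every mover chooses a cheapest path. We write $T_\beta$ for the greatest length of an execution, over all initial profiles.

The algorithm of [4] has $\beta=(1+\epsilon)\alpha$, and that of [5] has $\beta=1+\epsilon$.

**Definition 2 (smoothed models).** In the *affine model*, all $a_e,b_e$ are independent and $\phi$-smooth. In the *constant model*, the game is unweighted, $a_e=0$, and the $b_e$ are independent and $\phi$-smooth.

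Let $d=2$ in the affine model and $d=1$ in the constant model. Let $\ell=2$ if the graph must be simple and $\ell=1$ otherwise. With $\kappa=d\ell$, the four bounds in the table all equal $\phi m^{1+1/\kappa}$.

## 3 Existence of Long Forced Executions

In this section the game is unweighted and $a_e=0$, and we call $b_e$ the cost of $e$. Fix $\beta>1$ and integers $K\ge3$, $L\ge1$ and
$$R\ge\max\Big\{50\beta,\ \frac{2\beta}{\beta-1}\Big\}.\tag{2}$$
Take positive numbers $u_0,\dots,u_{L+2}$ with $u_j=KR^4u_{j+1}$.

The players form levels, and level $j$ pays costs on the scale $u_j$. Each block of $R$ moves on one level causes $KR$ moves on the next. Small shared edges prevent a new block from starting until those moves have been made.

### 3.1 The network

Each level $j=0,\dots,L$ has $N_j=KR$ players, labelled $(k,r)$ with $0\le k<K$ and $0\le r<R$. It also has $3K$ directed paths, called *rows* and numbered $0,\dots,3K-1$. Level $L+1$ has $N_{L+1}=1$ player and no rows. Thus $n=(L+1)KR+1$. Indices of rows, and of the branches defined below, are read modulo $3K$.

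**Rows.** For each player $i$ of level $j\ge1$ and each $q\in\{0,\dots,3K-1\}$, create three *crossing edges* on new vertices:

- two *sensors* of cost $u_j$, assigned to rows $q$ and $q+K-1$ of level $j-1$;
- one *guard* of cost $u_j/R$, assigned to row $q+K$ of level $j-1$.

Form each row of level $j-1$ by joining its $3N_j$ crossing edges, in any order, with *links* of cost $2Ru_j$. All rows of a level $j\le L$ then have the same total cost $S_j$, and
$$2N_{j+1}u_{j+1}\le S_j\le9KR^2u_{j+1}\le\frac{u_j}{2R}.\tag{3}$$

**Branches.** A player $i$ of level $j\ge1$ has three new vertices $s_i,h_i,t_i$. Her *toll edge* goes from $s_i$ to $h_i$, and its cost $\tau_i$ is chosen later. Her *branch $q$* starts at $h_i$ and visits the three crossing edges created for $(i,q)$, in increasing order of row number. It reaches each of them by a new edge of cost $u_j/R$. The branch ends as follows.

- Let $j\le L$, $i=(k,r)$ and $z=q\bmod3$. The branch ends with an edge of cost $(3-z)u_j/R$ to the first vertex of row $k+zK$ of level $j$. For each $z\in\{0,1,2\}$, an *exit edge* of cost $(1+z)u_j/R$ joins the last vertex of row $k+zK$ to $t_i$.
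- Let $j=L+1$. The branch ends with an edge of cost $4u_j/R$ to $t_i$.

The *standard path* $Q_i(q)$ consists of the toll edge, branch $q$ and, if $j\le L$, the corresponding row and exit edge. Apart from the toll, its edges that lie in no row cost $7u_j/R$ in total.

Finally, the source and sink of player $(k,r)$ of level $0$ are the two ends of row $k+1$ of level $0$.

Every edge between different rows leads to the next level or to a higher-numbered row of the same level. Hence the network is acyclic, and a path never returns to a row it has left. In particular, each player of level $0$ has only one path. Each other player accounts for at most $1+21K+3+9K$ edges, so there are at most $32Kn$ edges.

### 3.2 The schedule

Every player $i$ of level $j\ge1$ starts on $Q_i(0)$. The players of a level are meant to move cyclically, in lexicographic order of their labels, each going from $Q_i(q)$ to $Q_i(q+1)$.

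A *state* is a vector $M=(M_0,\dots,M_{L+1})$ of nonnegative integers with $M_0=R$. Let $P(M)$ be the profile after $M_j$ such moves on each level $j\ge1$.

Let $0\le j\le L$ and write $M_j=pR+y$ with $0\le y<R$. The players of level $j$ occupy the rows of their level as follows:
$$R-y\text{ on row }p,\qquad R\text{ on each of rows }p+1,\dots,p+K-1,\qquad y\text{ on row }p+K.\tag{4}$$
We call the other rows *empty*. No edge has more than $R+1$ users in $P(M)$.

In the pair of levels $(j,j+1)$, we say that

- level $j$ *leads* if $M_{j+1}=pN_{j+1}$;
- level $j+1$ *leads* if $y=0$ and $(p-1)N_{j+1}\le M_{j+1}<pN_{j+1}$.

A state is *valid* if every pair has a leader. A level $j\ge1$ is *active* if it leads every pair containing it. The next move of an active level is called *scheduled*.

**Lemma 1.** *The state $M^0=(R,0,\dots,0)$ is valid, and scheduled moves preserve validity. Every maximal sequence of scheduled moves from $M^0$ has length*
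$$T^*=K^L+R\sum_{j=1}^LK^j.$$

*Proof.* In $M^0$, level $1$ leads $(0,1)$, and level $j$ leads $(j,j+1)$ for $j\ge1$.

Suppose level $j$ leads $(j,j+1)$ and moves. It keeps the lead unless $M_j$ becomes a multiple of $R$, in which case level $j+1$ takes it. Suppose instead that level $j+1$ leads and moves. It keeps the lead unless $M_{j+1}$ reaches $pN_{j+1}$, in which case level $j$ takes it. So validity is preserved.

Valid states satisfy $M_{j+1}\le\lfloor M_j/R\rfloor N_{j+1}$, so every sequence is finite. If no level is active, then level $L$ leads $(L,L+1)$, hence level $L-1$ leads $(L-1,L)$, and so on. All these inequalities are then equalities. This gives $M_j=RK^j$ for $j\le L$ and $M_{L+1}=K^L$. ∎

We now show that the players have no choice but to follow the schedule. Put $\theta_j=u_{j+1}/(2R^2)$.

**Theorem 1.** *The tolls can be chosen so that the following holds for every valid state $M$ and every player $i$ of level $j\ge1$.*

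1. *We have $u_j/R\le\tau_i\le c_i(P(M))\le Ru_j$.*
2. *A deviation of $i$ from $P(M)$ has surplus exactly $\theta_j$ if it is scheduled, and at most $-\theta_j$ otherwise.*

*Proof.* We first leave the toll out of all costs, and write $D$ for the resulting surplus of a deviation to $P_i'$. We will find a number $D_i^*$, independent of $M$, such that $D=D_i^*$ for scheduled moves and $D\le D_i^*-2\theta_j$ for all other deviations.

Let $q$ be the number of moves that $i$ has made. By validity, one of the following two cases applies.

**Case 1: $\lfloor M_{j-1}/R\rfloor=q$.** No move of $i$ is scheduled. By (4), she shares one of her sensors with at least one player and the other with $R$ players. Her sensors, guard, edges outside rows, and own row together give
$$D\le u_j\Big(\frac12+\frac1R+\frac1R+\frac7R+\frac1R\Big)\le0.7u_j.\tag{5}$$

**Case 2: $M_{j-1}=(q+1)R$.** Here level $j$ leads $(j-1,j)$. Rows $q+1,\dots,q+K$ of level $j-1$ carry $R$ players of that level each, and the other rows are empty. Therefore:

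- the crossing edges of her present branch cost her $u_j\big(1+\frac1{R+1}+\frac1{R(R+1)}\big)=u_j\big(1+\frac1R\big)$;
- those of branch $q+1$ would cost her $u_j\big(\frac2{R+1}+\frac1R\big)$;
- each of her branches other than $q+1$ has a sensor on an empty row.

By (3), her present cost is at most $u_j(1+9/R)$.

A path to $t_i$ can leave a branch of $i$ before its end only through a link in a row of level $j-1$. Such a link costs her at least $2Ru_j/(R+1)\ge u_j$. So, unless $P_i'$ follows branch $q+1$ to its end, it costs her at least $u_j$, and
$$D\le9u_j/R\le0.7u_j.\tag{6}$$

Suppose $P_i'$ follows branch $q+1$ to its end but differs from $Q_i(q+1)$. Then $j\le L$, and the path leaves the row it enters. It must therefore use her exit edge from a higher-numbered row. That edge costs at least $u_j/R$ more, whereas by (3) she saves at most $u_j/(2R)$ on the row. So $D$ is smaller than it is for $Q_i(q+1)$ by at least $u_j/(2R)\ge2\theta_j$.

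It remains to treat $P_i'=Q_i(q+1)$. Now $D=Au_j+G$, where
$$A=1+\frac8R-\beta\Big(\frac2{R+1}+\frac8R\Big),$$
and $G$ is her share of her present row minus $\beta$ times her share of the new row. If $j=L+1$, the move is scheduled and $G=0$, and we set $D_i^*=Au_j$.

Let $j\le L$ and $i=(k,r)$. Write $M_j=pR+y$ with $0\le y<R$, and abbreviate $N=N_{j+1}$ and $v=u_{j+1}$. Player $i$ has not yet moved in the current cycle of her level. Hence her row is $k+qK=p+\delta$ with $0\le\delta\le K-1$, and $y\le r$ if $\delta=0$. Her new row is $p+\delta+K$.

Every player of level $j+1$ uses her branch $p$ or her branch $p-1$. Let $x$ of them use branch $p$. Then $x=N$ exactly when level $j$ leads $(j,j+1)$, which is always so if $y>0$. Thus the move is scheduled exactly when
$$\delta=0,\qquad y=r,\qquad x=N.$$

Branch $p$ meets rows $p$, $p+K-1$ and $p+K$. Branch $p-1$ meets rows $p-1$, $p+K-2$ and $p+K-1$. If $\delta=0$, then, since $K\ge3$, level $j+1$ uses exactly $x$ sensors of her present row and $x$ guards of her new row, and no other edge of either row. So $G=g(y,x)$, where
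$$g(y,x)=\frac{S_j-xv}{R-y}+\frac{xv}{R-y+1}-\beta\left(\frac{S_j-xv/R}{y+1}+\frac{xv/R}{y+2}\right).$$
If $\delta>0$, her present row carries $R$ players of level $j$, and nobody uses any edge of her new row. So $G\le g(0,0)$.

We have
$$g(0,x+1)-g(0,x)=v\Big(\frac\beta{2R}-\frac1{R(R+1)}\Big)\ge\frac v{R^2}.$$
Each of the four signed terms of $g(y,N)$ increases with $y$, and $S_j-Nv/R\ge v$ by (3). Hence, for $0\le y\le R-2$,
$$g(y+1,N)-g(y,N)\ge\frac v{(y+1)(y+2)}\ge\frac v{R^2}.$$
Thus every step in the chain
$$g(0,0)<g(0,1)<\dots<g(0,N)<g(1,N)<\dots<g(r,N)$$
is at least $v/R^2=2\theta_j$. A scheduled move attains the last value. For any other move to $Q_i(q+1)$, $G$ is at most an earlier value. We set $D_i^*=Au_j+g(r,N)$.

On every level, (2) and (3) give
$$0.78u_j\le(1-11\beta/R)u_j\le D_i^*\le2u_j.$$
Since $\theta_j\le0.01u_j$, the bounds (5) and (6) also lie below $D_i^*-2\theta_j$. So $D_i^*$ has the required property.

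Finally, let $\tau_i=(D_i^*-\theta_j)/(\beta-1)$. Every path of $i$ uses her toll edge, and no other player can use it. The true surplus is therefore
$$D-(\beta-1)\tau_i=D-D_i^*+\theta_j,$$
which proves part 2. For part 1, (2) gives $\tau_i\ge0.77u_j/\beta\ge u_j/R$ and $c_i(P(M))\le2u_j+2u_j/(\beta-1)\le Ru_j$. ∎

We call this game the *template*. All its edge costs lie in $[u_{L+1}/R,\,2Ru_1]$. Every edge on a standard path of level $j$ costs at least $u_{j+1}/R=2R\theta_j$.

## 4 The Number of Iterations under Smooth Costs

### 4.1 Lower bounds

Let $\phi\ge2$ and $\eta=1/(8KR^8)$, and let $m$ be the intended number of edges. For a template edge of cost $B$, put
$$\sigma=\lceil8B\rceil,\qquad\lambda=B/\sigma\le1/8,\qquad\rho=\min\{1,\phi\eta\lambda/\ell\}.$$
Replace the edge by $\sigma$ *bundles* in series. A bundle consists of internally disjoint paths of $\ell$ edges with common ends, called *candidates*. It has one candidate if $\rho=1$, and $\lceil2\rho^{-\kappa}\ln m\rceil$ candidates otherwise. For $\ell=2$ the resulting graph is simple.

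For an edge $e$ of a candidate, the *target* of $b_e$ is $[\lambda/\ell,(1+\eta)\lambda/\ell]$. In the affine model, the target of $a_e$ is $[0,\eta\lambda/\ell]$. Independently, each random coefficient is drawn uniformly from its target with probability $\rho$, and uniformly from $[1/2,1]$ otherwise. All these distributions are $\phi$-smooth.

A candidate is *good* if all its $\kappa$ coefficients lie in their targets. A bundle lacks a good candidate with probability at most $m^{-2}$.

Every path in the new network projects to a path in the template. A profile is *clean* if, in each bundle, all users take the same good candidate. A *clean lift* of $P(M)$ is a clean profile that projects to $P(M)$.

**Lemma 2.** *Suppose every bundle has a good candidate, and let $P$ be a clean lift of $P(M)$ for a valid state $M$.*

1. *Every scheduled move is the projection of a $\beta$-move from $P$ to a clean profile.*
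2. *Every $\beta$-move from $P$ projects to a scheduled move.*
3. *A $\beta$-move from $P$ leads to a clean profile if it is a best response, or if $\phi\ge32/\eta$.*

*Proof.* If $\nu\le R+1$ players share a good candidate, each pays at least $\lambda/\nu$ and at most
$$\eta\lambda+(1+\eta)\lambda/\nu\le(1+2R\eta)\lambda/\nu.$$
So in a clean lift, each player pays between $1$ and $1+2R\eta$ times her template cost. Note also that
$$2R\eta\cdot Ru_j=\theta_j/2.\tag{7}$$

For part 1, let the mover join the other users in each bundle, or take a good candidate if there are no other users. By Theorem 1, $\beta$ times her new template cost is at most $Ru_j$. By (7), her surplus is at least $\theta_j-\theta_j/2>0$.

For part 2, consider any deviation, and a bundle on the new path that has $\nu-1$ other users. The mover pays at least $\lambda/\nu$ there. If her choice in this bundle violates cleanliness, she pays at least
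$$\lambda/\nu+\lambda/2.\tag{8}$$
Indeed, a candidate that is not good has no other user and costs her at least $1/2\ge4\lambda$. A good candidate different from that of the other users costs her at least $\lambda$, and in that case $\nu\ge2$.

Thus her new cost is at least its template value. By (7), a player of level $j\ge1$ has surplus at most her template surplus plus $\theta_j/2$. This is negative unless the projected move is scheduled. A player of level $0$ has only one template path, so she cannot improve by a factor greater than $1+2R\eta$. This factor is less than $\beta$ by (2).

For part 3, the move projects to a scheduled one, so $\nu\le R+1$ in every bundle on the new path. By (8), replacing an unclean choice by a clean one saves at least $\lambda/2-2R\eta\lambda>0$. Hence a best response keeps the profile clean.

Now let $\phi\ge32/\eta$. If $\sigma>1$, then $\lambda>1/16$ and $\rho=1$, so the bundle consists of one good candidate. An unclean choice therefore requires $\sigma=1$, and then $\lambda=B\ge2R\theta_j$. By (8), the surplus would be at most $\theta_j+\theta_j/2-R\theta_j<0$, a contradiction. ∎

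**Theorem 2.** *Fix $C>0$ and one of the four settings of Section 2. Let $m$ be sufficiently large, and let*
$$2\le\phi\le m^C,\qquad1+\frac1{\ln m}\le\beta\le\frac{(\ln m)^2}{50}.$$
*There is an unweighted game in this setting with $m$ edges and $n=m^{o(1)}$ players, where $n$ does not depend on $\beta$, with the following property. With probability at least $1-1/m$, there is an initial profile from which every best response execution has length at least*
$$\phi\,m^{1+1/\kappa}\exp\big(-O(\sqrt{\ln m}\,\ln\ln m)\big).$$
*If $\phi\ge\exp(2\sqrt{\ln m})$, the same holds for every execution from that profile.*

*Proof.* Put $Z=\phi m^{1+1/\kappa}$ and
$$K=\lceil\exp\sqrt{\ln m}\,\rceil,\qquad R=\lceil(\ln m)^2\rceil,\qquad u_{L+1}=\frac{K^7}{\phi m^{1/\kappa}},$$
where $L$ is the largest integer with $(KR^4)^L\le Z/K^{14}$. Then (2) holds, $1\le L=O(\sqrt{\ln m})$, and $n=K^{1+o(1)}$. Moreover,
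$$u_1=(KR^4)^Lu_{L+1}\le m/K^7.$$

We count the edges that replace a template edge of cost $B$. If $\sigma>1$, then $\sigma\le16B$ and $\rho\ge\eta/32$. If $\sigma=1$, then $\rho^{-\kappa}\le1+(2/\eta)^4(\phi B)^{-\kappa}$. In both cases their number is
$$O\big(\eta^{-4}\ln m\cdot(1+B+(\phi B)^{-\kappa})\big).$$
The template has at most $32Kn$ edges, with costs in $[u_{L+1}/R,2Ru_1]$. So the total number of edges is at most
$$K^{6+o(1)}\big(1+u_1+(\phi u_{L+1})^{-\kappa}\big)\le mK^{-1+o(1)}\le m/4.\tag{9}$$
Add isolated edges with uniform random coefficients to make the total exactly $m$.

With probability at least $1-1/m$, every bundle has a good candidate. In that event, start from a clean lift of $P(M^0)$. By Lemma 2 and induction, every best response execution projects to a maximal sequence of scheduled moves. The same is true of every execution if $\phi\ge\exp(2\sqrt{\ln m})$, since this exceeds $32/\eta$ for large $m$. By Lemma 1 and the choice of $L$, the length is
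$$T^*\ge K^L>\frac{Z}{K^{15}R^{4L+4}}=Z\exp\big(-O(\sqrt{\ln m}\,\ln\ln m)\big).\qquad∎$$

For fixed $\epsilon>0$, the theorem applies to $\beta=1+\epsilon$. Since $n$ does not depend on $\beta$, it also applies to $\beta=(1+\epsilon)\alpha=2(1+\epsilon)\log_2(n+2)$.

The next result needs neither specially chosen densities nor a cost-dependent start. In exchange, it gives one long execution rather than forcing all executions to be long.

**Theorem 3.** *Fix $\epsilon>0$. For all large $m$ there are an unweighted game with $m$ edges and $m^{o(1)}$ players, and a fixed initial profile, with the following property. If all $a_e,b_e$ are independent and uniform on $[0,1]$, then with probability $1-O(1/m)$ some execution of $\epsilon$-ABRD from that profile has length at least $m^{3/2-o(1)}$. For simple graphs the same holds with $m^{5/4-o(1)}$.*

*Proof.* Build the graph of Theorem 2 with $\phi=1$ and $\beta=(1+\epsilon)\alpha$, without the isolated edges. The count (9) still holds. A uniform coefficient lies in its target with probability exactly $\rho$. So with probability at least $1-1/m$, every bundle has a good candidate. Part 1 of Lemma 2 involves only good candidates and remains true.

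Add a new path $H$ of $\lfloor m/2\rfloor$ edges. Join every source vertex to its first vertex, and join its last vertex to every sink vertex. Then pad the graph to $m$ edges. In the initial profile, every player uses $H$ and her two joining edges. By Hoeffding's inequality, $\sum_{e\in H}a_e\ge m/5$ with probability $1-\exp(-\Omega(m))$.

Fix a clean lift of $P(M^0)$. Each of its paths has total template cost at most $u_0$, so even a lone user pays at most $2u_0$ for it. Also
$$2\beta u_0\le2\beta mR^4/K^6<m/5.$$
Hence the players can move from $H$ to these paths one by one, by $\beta$-moves. After that, Lemma 1 and part 1 of Lemma 2 supply $T^*$ further $\beta$-moves. ∎

In these games the expression (1) is $m^{1+o(1)}$. So (1) fails with or without parallel edges.

### 4.2 Matching upper bounds

Let $H_n=\sum_{k=1}^n1/k$.

**Theorem 4.** *In the affine model, with arbitrary weights and $\beta\ge\alpha$,*
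$$\mathbb E[T_\beta]\le12\,\phi W^{3/2}m^{3/2},\qquad\text{and for simple graphs}\qquad\mathbb E[T_\beta]\le12\,\phi n^{1/2}W^{3/2}m^{5/4}.$$
*In the constant model, with $\beta>1$,*
$$\mathbb E[T_\beta]\le\frac{2\beta}{\beta-1}\phi nH_nm^2,\qquad\text{and for simple graphs}\qquad\mathbb E[T_\beta]\le\frac{3\beta}{\beta-1}\phi n^{3/2}H_nm^{3/2}.$$

*Proof.* **Affine model.** Define
$$\Phi(P)=\sum_e\big(a_ew_e+b_e\log_2(1+w_e)\big)\in[0,2mW],$$
and put $\alpha_0=\log_2(\mathrm e(1+w_{\max}))$. Since $W\ge w_{\max}+1$, we have $\alpha\ge2+2\log_2(1+w_{\max})$, and hence $\alpha_0\le2\alpha/3$.

Consider a $\beta$-move of player $i$ from $P$ to $P'$. By Lemma 3, removing her lowers $\Phi$ by at least $c_i(P)$, and inserting her on the new path raises it by at most $\alpha_0c_i(P')$. So the move lowers $\Phi$ by at least $c_i(P)/3$.

Let $\mu$ be the minimum of $\max_{e\in Q}(a_e+b_e/W)$ over all paths $Q$ of all players. Then $c_i(P)\ge\mu$, so
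$$T_\beta\le6mW/\mu.$$
An edge satisfies $a_e+b_e/W\le t$ with probability at most $\phi^2Wt^2/2$. Thus $\Pr[\mu\le t]\le m\phi^2Wt^2$, and Lemma 4 gives the first bound.

For a simple graph, put $\xi=\sqrt m\,\phi^2Wt^2/2$. If $\xi\le1/2$, Lemma 5 and independence give
$$\Pr[\mu\le t]\le n\sum_{k\ge1}\xi^k\le2n\xi.$$
The bound $2n\xi$ is trivial if $\xi>1/2$. Lemma 4 gives the second bound.

**Constant model.** Rosenthal's potential $\sum_eb_eH_{w_e}$ lies in $[0,mH_n]$ and changes by exactly the change in the mover's cost. A $\beta$-move therefore lowers it by at least $(1-1/\beta)c_i(P)$.

We may assume that some player has two paths. Let $\mu$ now be the minimum of $\max_{e\in Q\cup Q'}b_e/n$ over all pairs of distinct paths $Q,Q'$ of a single player. Both the old and the new path cost the mover at most $c_i(P)$. Hence $c_i(P)\ge\mu$, and
$$T_\beta\le\frac\beta{\beta-1}\cdot\frac{mH_n}\mu.$$
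If $\mu\le t$, two distinct edges satisfy $b_e\le nt$. So $\Pr[\mu\le t]\le(m\phi nt)^2$.

In a simple graph, one of the two paths has at least two edges. Put $\xi=\sqrt m\,\phi nt$. If $\xi\le1/2$, Lemma 5 gives
$$\Pr[\mu\le t]\le n\sum_{k\ge2}\xi^k\le2n\xi^2.$$
The bound $2n\xi^2$ is trivial otherwise, because $n\ge2$. Lemma 4 now gives both remaining bounds. ∎

The exponents of $\phi$ and $m$ in Theorem 4 are optimal. Suppose that, for some fixed $\epsilon$, the corresponding algorithm had an expected bound $\mathrm{poly}(n,W)\,\phi^xm^y$ for its worst initial profile, under some rule for choosing best responses. Theorem 2 with $\phi=2$ forces $y\ge1+1/\kappa$. With $\phi=m^C$ and $C$ arbitrarily large, it forces $x\ge1$.

## 5 Conclusion

For the worst initial profile, the smoothed number of iterations of approximate best response dynamics with affine costs grows as $\phi m^{3/2}$, or as $\phi m^{5/4}$ in simple graphs. With constant costs and unweighted players, the rates are $\phi m^2$ and $\phi m^{3/2}$. These statements hold for fixed $\epsilon$ and $2\le\phi\le m^{O(1)}$, up to factors $m^{o(1)}$ and polynomials in $W$. No rule for choosing the next best response improves them.

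We have not determined the optimal dependence on $n$, $W$ or $\epsilon$. It also remains open whether an initial profile fixed before the costs are drawn can force every best response execution to be this long.

## Appendix

The first lemma is the estimate behind the potential of [3], and it is also used in [4].

**Lemma 3.** *For $x\ge0$ and $w\ge1$,*
$$\frac w{x+w}\le\log_2\frac{1+x+w}{1+x}\le\frac w{x+w}\log_2(\mathrm e(1+w)).$$

*Proof.* The left inequality follows from $w/(1+x)\ge w/(x+w)$ and from $\log_2(1+z)\ge z$ on $[0,1]$. For the right inequality,
$$\Big(\frac xw+1\Big)\ln\Big(1+\frac w{1+x}\Big)\le\frac x{1+x}+\ln(1+w)\le1+\ln(1+w).\qquad∎$$

**Lemma 4.** *If a positive random variable $\mu$ satisfies $\Pr[\mu\le t]\le(\gamma t)^2$ for all $t>0$, where $\gamma>0$, then $\mathbb E[1/\mu]\le2\gamma$.*

*Proof.* We have $\mathbb E[1/\mu]\le\int_0^\infty\min\{1,\gamma^2/z^2\}\,dz=2\gamma$. ∎

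**Lemma 5.** *In a simple directed graph with $m$ edges, at most $m^{k/2}$ paths of $k$ edges lead from a given vertex to another given vertex.*

*Proof.* The two ends and the $\lfloor k/2\rfloor$ edges in even positions determine all vertices of the path. In a simple graph, the vertices determine the path. ∎
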